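# An Entropy Barrier for Smoothness-based Code Lengths and the Parametrizations That Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyaguchi and Yamanishi bound the luckiness normalized maximum likelihood (LNML) code length by an analytic quantity, uLNML, that depends on the loss only through its smoothness. They suggest reparametrizing the model when the gap between the two is large. We determine how much this can achieve for discrete i.i.d. data. For a smooth model with $p$ parameters and entropy at most $h$ per observation, the large-sample gap is at least $\frac p2\log\frac{p}{2h}$, whatever the parametrization, penalty and smoothness constants. We then construct parametrizations showing that this barrier is sharp. For categorical data, the multinomial probit link attains it up to $o(p)$ and is within $0.35p+o(p)$ of optimal at every distribution. For binary Markov random fields with all interactions up to a fixed order $k\ge2$, reparametrization removes asymptotically a fraction $1/k$ of the gap and no more. For Ising models on connected graphs of bounded degree, it lowers the gap from order $p\log p$ to $O(p)$. For the Bernoulli model we find the exactly optimal link.

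## 1 Introduction

This paper studies how accurately the complexity of a regularized model can be read off from the smoothness of its loss. In the minimum description length (MDL) approach, this complexity is the logarithm of the normalizing factor of the LNML code (Grünwald 2007). That factor is a sum over all possible datasets and is seldom available in closed form.

Miyaguchi and Yamanishi (2018) replaced it with an analytic upper bound. The resulting code length, uLNML, essentially requires only one matrix that dominates the Hessian of the loss, and it can be optimized over many penalty weights at once. They bounded its distance from LNML for strongly convex losses. They also noted that the gap may be large when the Hessian varies strongly, and proposed changing coordinates to even out the Hessian (their Section 2.5).

The proposal is natural, because LNML is invariant under a change of coordinates and uLNML is not. It raises two questions.

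- **Q1)** How much of the gap survives every reparametrization?
- **Q2)** Which parametrizations make the gap smallest?

For (Q1), we first identify the large-sample gap after all free constants in uLNML have been optimized (Theorem 1). We then show that it is at least $\frac p2\log\frac p{2h}$ (Theorem 2). Neither convexity nor identifiability is needed, so smooth latent variable models and smooth classifiers are covered.

For (Q2), we give three constructions (Theorems 3–5). The table lists the smallest gap over all penalties, in natural coordinates and in the best coordinates.

| Family | Natural parametrization | Best parametrization |
|---|---|---|
| Categorical, $m=p+1$ outcomes | $\frac p2\log\frac m2$ | $\frac p2\log\frac{m}{2\log m}+o(p)$ |
| Binary variables, all interactions up to a fixed order $k\ge2$ | $\frac p2\log p+O(p)$ | $(1-\frac1k)\frac p2\log p+O(p)$ |
| Ising with fields, connected graph of bounded degree | $\Theta(p\log p)$ | $O(p)$ |

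Section 2 proves the lower bound, and Section 3 evaluates the gap in natural coordinates. Section 4 contains the constructions. Section 5 reviews earlier work, and Section 6 concludes. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

## 2 Method: Lower Bound of the Gap

We first recall LNML and uLNML. We then reduce their gap to a ratio of determinants and bound that ratio.

### 2.1 Preliminary: LNML and uLNML

Let $\mathcal X$ be a finite set with positive weights $\nu$. A *model* is a family of $C^2$ losses $f_x:\mathbb R^p\to[0,\infty)$ such that $P_\theta(x)=\nu(x)e^{-f_x(\theta)}$ is a probability distribution for every $\theta$. Unless stated otherwise, $\nu$ is the counting measure. The Fisher information and the entropy are

$$I(\theta)=\mathbb E_\theta[\nabla f_x\nabla f_x^\top]=\mathbb E_\theta[\nabla^2f_x],\qquad h(\theta)=\mathbb E_\theta[f_x(\theta)].$$

For $X=(x_1,\dots,x_n)$ we write $f_X=\sum_if_{x_i}$.

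**Assumption 1 (Regular models).** The matrix $I(\theta_0)$ is nonsingular for some $\theta_0$, and the set of Hessian bounds

$$\mathcal H=\{H\succ0:\ \nabla^2f_x(\theta)\preceq H\text{ for all }x,\theta\}$$

is nonempty.

Every $H\in\mathcal H$ dominates $I(\theta_0)$, so $D=\inf_{H\in\mathcal H}\det H$ is positive.

**Definition 1 (Upper smoothness; Miyaguchi and Yamanishi 2018).** Let $\bar H\succeq0$ and $c\ge0$, and let $r$ be nondecreasing with values in $[0,\infty]$ and $r(t)=o(t)$ at zero. A function $f$ is $(\bar H,c,r)$-upper smooth if for each $\theta$ there is a vector $\xi$ such that, for all $z$,

$$f(\theta+z)\le f(\theta)+\langle\xi,z\rangle+\omega(z),\qquad \omega(z)=c+\tfrac12z^\top\bar Hz+r(\|z\|^2).$$

A *penalty* is a continuous, $(H_g,c_g,0)$-upper smooth function $g$ with $\int e^{-g}<\infty$. Weighted ridge and lasso penalties are examples. Integrability forces $H_g\succ0$, since otherwise $g$ would lie below an affine function on every line in some fixed direction.

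The LNML code length is $\inf_\theta\{f_X(\theta)+g(\theta)\}+\log Z_n$, where

$$Z_n=\int\sup_\theta e^{-f_X(\theta)-g(\theta)}\,d\nu^n(X).$$

Suppose every $f_X$ is $(\bar H,c,r)$-upper smooth with $\bar H\succ0$, and let $U$ be a symmetric neighborhood of the origin. Then uLNML replaces $Z_n$ by

$$\frac{e^{c+c_g}\det(\bar H+H_g)^{1/2}}{(2\pi)^{p/2}R(\bar H;U)}\int e^{-g},\qquad R(H;U)=\mathbb E_{z\sim\mathcal N(0,H^{-1})}\big[1_U(z)e^{-r(\|z\|^2)}\big].\tag{1}$$

Let $\bar Z_n$ be the infimum of (1) over all valid $(\bar H,c,r,U)$, chosen separately for each $n$.

**Definition 2 (Gap and local gap).** The gap and the local gap at $\theta$ are

$$\Gamma=\liminf_{n\to\infty}\log\frac{\bar Z_n}{Z_n},\qquad \Delta(\theta)=\frac12\log\frac{D}{\det I(\theta)}.$$

Any gap guarantee that holds uniformly in $n$ is at least $\Gamma$. The local gap is unchanged by affine changes of coordinates.

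Our examples are minimal exponential families $P_\eta(x)=\exp\{\langle\eta,T(x)\rangle-A(\eta)\}$, $\eta\in\mathbb R^p$. A *parametrization* of such a family is a $C^2$ diffeomorphism $\theta\mapsto\eta$ of $\mathbb R^p$ under which Assumption 1 holds. We write $\Gamma^\star$ for the infimum of $\Gamma$ over all parametrizations and penalties.

### 2.2 Gap between LNML and uLNML for Large Samples

The first lemma shows that the freedom in $c$, $r$ and $U$ gives no asymptotic advantage over a plain Hessian bound.

**Lemma 1 (Optimized uLNML).** As $n\to\infty$, we have $(2\pi/n)^{p/2}\bar Z_n\to e^{c_g}\sqrt D\int e^{-g}$.

*Proof.* The choices $(nH,0,0,\mathbb R^p)$ with $H\in\mathcal H$ give the upper limit.

For the lower limit, fix $0<D'<D$. There are a finite set $\mathcal B$ of Hessians $\nabla^2f_x(\theta)$ and an $\varepsilon>0$ such that

$$H\succeq B-\varepsilon I_p\ \text{ for all }B\in\mathcal B\quad\Longrightarrow\quad H\succeq\tfrac12I(\theta_0)\ \text{ and }\ \det H>D'.\tag{2}$$

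Indeed, the first conclusion holds once $\mathcal B$ contains all Hessians at $\theta_0$ and $\varepsilon$ is small. The set $\{H\succeq\frac12I(\theta_0):\det H\le D'\}$ is compact, and none of its elements satisfies the constraints for all Hessians and all $\varepsilon>0$. So finitely many constraints already exclude it.

Now take any valid $(\bar H,c,r,U)$. Applying Definition 1 to $X=(x,\dots,x)$ at $z$ and $-z$ gives

$$\omega(z)\ge\tfrac n2\{f_x(\theta+z)+f_x(\theta-z)-2f_x(\theta)\}.$$

Hence there is a $\delta>0$, depending only on $\mathcal B$, $\varepsilon$ and the model, such that

$$\omega(z)\ge\tfrac n2z^\top(B-\varepsilon I_p)z\qquad(\|z\|\le\delta,\ B\in\mathcal B).\tag{3}$$

Let $a\ge0$ be the least number for which $\tilde H=\bar H+aI_p$ dominates every $n(B-\varepsilon I_p)$. If $a>0$, it is the top eigenvalue of some $n(B-\varepsilon I_p)-\bar H$. Using (3) along the corresponding eigenvector gives $c+r(t^2)\ge at^2/2$ for $0\le t\le\delta$. This also holds when $a=0$.

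Consequently $\omega(z)\ge\frac12z^\top\tilde Hz$ for $\|z\|\le\delta$. Since $\omega$ is nondecreasing along rays, (2) applied to $\tilde H/n$ gives $\omega\ge\kappa n$ outside this ball, for a fixed $\kappa>0$. Therefore

$$\int e^{-\omega(z)-\frac12z^\top H_gz}\,dz\le(2\pi/n)^{p/2}D'^{-1/2}+O(e^{-\kappa n}),\tag{4}$$

uniformly in $(\bar H,c,r)$.

Under $\mathcal N(0,H^{-1})$, the variable $\|z\|^2$ decreases stochastically as the eigenvalues of $H$ increase. Thus $R(\bar H;U)\le R(\bar H+H_g;\mathbb R^p)$. It follows that (1) is at least $e^{c_g}\int e^{-g}$ divided by the integral in (4). Let $n\to\infty$ and then $D'\uparrow D$. ∎

Next we need the formula of Rissanen (1996) and Grünwald (2007) in a form that allows an unbounded parameter space and singular models.

**Lemma 2 (Asymptotics of LNML).** We have

$$\limsup_{n\to\infty}\,(2\pi/n)^{p/2}Z_n\le\int\sqrt{\det I}\;e^{-g}.$$

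For a parametrization of an exponential family, the limit exists and equality holds.

*Proof.* Put $F_X=f_X+g$. Let $B_K$ be the centered ball of radius $K$, let $v_K$ be its volume, and define

$$S_n(\theta)=\int\sup_{z\in B_K}e^{-F_X(\theta+z/\sqrt n)}\,d\nu^n(X).$$

The integrand is at least $e^{-F_X(\psi)}$ whenever $\|\theta-\psi\|\le K/\sqrt n$. Hence $v_Kn^{-p/2}Z_n\le\int S_n$.

By upper smoothness, the average of $F_X(\psi\pm z/\sqrt n)$ exceeds $F_X(\psi)$ by at most a constant for $z\in B_1$. Jensen's inequality then gives $e^{-F_X(\psi)}\le C\int_{B_1}e^{-F_X(\psi+z/\sqrt n)}dz$, with $C$ independent of $n$, $X$ and $\psi$. Thus

$$S_n(\theta)\le C\int_{B_{K+1}}e^{-g(\theta+z/\sqrt n)}\,dz.\tag{5}$$

The right side converges pointwise and in $L^1$ to $Cv_{K+1}e^{-g}$.

Fix $\theta$. Uniformly in $X$ and $z\in B_K$,

$$f_X(\theta)-f_X(\theta+z/\sqrt n)=-\langle z,n^{-1/2}\nabla f_X(\theta)\rangle-\tfrac1{2n}z^\top\nabla^2f_X(\theta)z+o(1).$$

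Apply the central limit theorem and the law of large numbers under $P_\theta$. The matrix $\nabla^2f_X(\theta)/n$ is bounded, and Hoeffding's inequality for the score gives uniform integrability. So $S_n(\theta)\to e^{-g(\theta)}W_K(\theta)$, where, for standard normal $G$,

$$W_K(\theta)=\mathbb E\exp\sup_{u\in I(\theta)^{1/2}B_K}\big\{\langle u,G\rangle-\tfrac12\|u\|^2\big\}=(2\pi)^{-p/2}\int e^{-\frac12\operatorname{dist}(y,\,I(\theta)^{1/2}B_K)^2}dy.$$

By (5), $\int S_n\to\int e^{-g}W_K$ and $W_K\le Cv_{K+1}$. Substituting $y=Ky'$ shows that $W_K/v_K\to(2\pi)^{-p/2}\sqrt{\det I}$ as $K\to\infty$. Dominated convergence proves the inequality.

For an exponential family we may work in natural coordinates, since both sides are invariant. Let $0\le\chi\le1$ be continuous with compact support, and consider the mixture

$$M(X)=\int P_\eta(X)\,\chi\sqrt{\det I}\,e^{-g}\,d\eta.$$

By the law of large numbers, all but $o(1)$ of its mass lies on datasets whose maximum likelihood estimate $\hat\eta$ is in a fixed compact neighborhood of the support of $\chi$. Uniformly over these datasets, Laplace's method gives

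$$(n/2\pi)^{p/2}M(X)=P_{\hat\eta}(X)\{\chi(\hat\eta)e^{-g(\hat\eta)}+o(1)\}\le(1+o(1))\sup e^{-F_X}.$$

Summing over $X$ and letting $\chi\uparrow1$ gives the matching lower limit. ∎

Combining the two lemmas, we obtain the gap.

**Theorem 1 (Gap formula).** Let $\pi_g$ be the probability density proportional to $e^{-g}$. Then

$$\Gamma\ge c_g-\log\mathbb E_{\theta\sim\pi_g}\big[e^{-\Delta(\theta)}\big]\ge\inf_\theta\Delta(\theta).$$

For a parametrization of an exponential family, the first inequality is an equality, and the infimum of $\Gamma$ over penalties equals $\inf_\theta\Delta(\theta)$.

*Proof.* Divide the limit in Lemma 1 by that in Lemma 2. For the last claim, take $g(\theta)=\frac\lambda2\|\theta-\theta_1\|^2$ with arbitrary $\theta_1$, and let $\lambda\to\infty$. ∎

For exponential families the formula can also be written as $\Gamma=c_g+\log\mathbb E_\mu[e^{\Delta}]$, where $\mu\propto e^{-g}\sqrt{\det I}\,d\theta$. If the penalty is regarded as a function of the distribution, $\mu$ does not depend on the coordinates. A pointwise comparison of local gaps therefore compares two parametrizations under every penalty that is upper smooth in both with the same $c_g$.

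### 2.3 Entropy Barrier

It remains to bound $\Delta$ in a way that no change of coordinates can affect. The key fact is that the loss of a discrete observation cannot be negative.

**Theorem 2 (Entropy barrier).** Every model satisfying Assumption 1 has

$$\Delta(\theta)\ge\frac p2\log\frac p{2h(\theta)}.$$

In particular, if $h(\theta)\le h$ for all $\theta$, then $\Gamma\ge\frac p2\log\frac p{2h}$ for every penalty.

*Proof.* Let $H\in\mathcal H$ and $z=-H^{-1}\nabla f_x(\theta)$. Taylor's theorem and $f_x(\theta+z)\ge0$ give the standard self-bounding inequality

$$\nabla f_x(\theta)^\top H^{-1}\nabla f_x(\theta)\le2f_x(\theta).\tag{6}$$

Taking expectations yields $\operatorname{tr}(H^{-1}I(\theta))\le2h(\theta)$. By the arithmetic–geometric mean inequality, $\det I(\theta)/\det H\le(2h(\theta)/p)^p$. Optimize over $H$ and apply Theorem 1. ∎

For classification with $m$ labels, let $x$ be an input–label pair and let $\nu(x)$ be the probability of the input. Then $h(\theta)$ is a conditional entropy, so $\Gamma\ge\frac p2\log\frac p{2\log m}$ regardless of the number of inputs.

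### 2.4 Discussion

The gap is not a constant that cancels in penalty selection. Take $\bar H=nH$ with $H\in\mathcal H$, $c=r=0$, $U=\mathbb R^p$ and $g=\frac\lambda2\|\theta\|^2$. Then (1) equals $\det(I_p+nH/\lambda)^{1/2}$, while $Z_n\ge1$. So for each $n$ the error tends to zero as $\lambda\to\infty$, whereas for fixed $\lambda$ it is at least $\Gamma-o(1)$. Theorem 2 thus bounds from below how much the error varies among the penalties being compared.

Using $\mathbb R^p$ as the parameter space loses no generality for exponential families. Suppose an open set $\Omega$ is mapped diffeomorphically onto the family, with Hessians bounded above. Along a segment in $\Omega$ that ends at a boundary point, every $f_x$ stays bounded. The distributions then stay in a compact part of the family, whose preimage is compact in $\Omega$. This is impossible, so $\Omega=\mathbb R^p$.

## 3 Examples of the Gap

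We now evaluate the gap in natural coordinates, where the Hessian is the covariance matrix of $T$. Suppose the uniform distribution on $\{x,y\}$ is a limit of members of the family. Then every $H\in\mathcal H$ dominates $vv^\top$ for $v=\frac12(T(x)-T(y))$, that is,

$$v^\top H^{-1}v\le1.\tag{7}$$

### 3.1 Categorical Distributions

Consider the softmax link $q_x\propto e^{\eta_x}$ on $m=p+1$ outcomes, in orthonormal coordinates on $\{\sum_x\eta_x=0\}$. The bound of Böhning (1992) states that $\frac12I_p\in\mathcal H$. Averaging (7) over pairs $x\ne y$ gives $\operatorname{tr}H^{-1}\le2p$, so $D=2^{-p}$. Since $\det I=m\prod_xq_x$,

$$\Delta_{\rm softmax}(q)=-\tfrac12\log\Big(2^pm\prod_xq_x\Big).$$

The minimum is $\frac p2\log\frac m2$, attained at the uniform distribution.

### 3.2 Markov Random Fields

Let $E$ be a collection of $p$ nonempty subsets of $\{1,\dots,m\}$. Put $T_e(x)=\prod_{i\in e}x_i$ for $x\in\{\pm1\}^m$ and $e\in E$. Then $I(0)=I_p$ and $pI_p\in\mathcal H$, so $\Delta(0)\le\frac p2\log p$. Hadamard's inequality gives $\det I(\eta)\le1$ everywhere.

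Suppose $E$ contains all singletons and pairs. Given $x$ and $y$, the function

$$s\mapsto\sum_{i:\,x_i=y_i}x_is_i+\sum_{i<j:\,x_i\ne y_i,\ x_j\ne y_j}x_ix_js_is_j$$

is maximized exactly at $x$ and $y$, so (7) applies. Averaging over independent uniform $x,y$ gives $\operatorname{tr}H^{-1}\le2$. Hence $\Delta\ge\frac p2\log\frac p2$ everywhere.

Suppose instead that $E$ consists of the singletons and the edges of a connected graph. Then (7) applies with $y=-x$. It shows that the $m$ diagonal entries of $H^{-1}$ indexed by singletons sum to at most one. The other diagonal entries are at most one, because $H\succeq I(0)$. Hadamard's inequality gives $D\ge m^m$, so $\Delta\ge\frac m2\log m$. For bounded degree, this has order $p\log p$.

## 4 Minimization of the Gap

We now construct good parametrizations. When comparing them, we regard $\Delta$ as a function of the distribution.

### 4.1 Bernoulli Model

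For a single bit, one link is exactly optimal at all distributions simultaneously.

**Theorem 3 (Optimal binary link).** Let $q\le\frac12$ be the smaller of the two probabilities. Every parametrization of the Bernoulli family satisfies

$$\Delta(q)\ge\frac12\log\frac{1-q}{q\,\big(1+2\log\frac1{2q}\big)}.$$

Equality holds everywhere for the link

$$P_\theta(1)=\tfrac12e^{\theta-\theta^2/2}\quad(\theta\le0),\qquad P_\theta(1)=1-P_{-\theta}(1)\quad(\theta\ge0).$$

*Proof.* Rescale so that $D=1$. By symmetry, we may assume that $q=P_\theta(1)$ increases in $\theta$ and consider only $q\le\frac12$. Put $\ell=\log q$, so that $I=\frac q{1-q}\ell'^2$. Since $\ell''\ge-1$,

$$(\ell'^2+2\ell)'=2\ell'(\ell''+1)\ge0.$$

At $q=\frac12$ we have $\ell'^2=I\le1$. Therefore $\ell'^2\le1+2\log\frac1{2q}$, which is the claimed bound.

The displayed link is $C^2$ with positive derivative. For $\theta\le0$ it has $f_1''=1$ and $\ell'^2=(1-\theta)^2=1+2\log\frac1{2q}$. The inequality $\log t\le t-1$ shows that $I\le1$. The identity $I=qf_1''+(1-q)f_0''$ then gives $f_0''\le1$. The case $\theta\ge0$ is symmetric, so $1\in\mathcal H$ and equality follows. ∎

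### 4.2 Categorical Distributions

For a distribution with $q_1\ge\dots\ge q_m>0$, define

$$\Delta_0(q)=\frac12\log q_1-\frac12\sum_{x=2}^m\log\Big(2q_x\log\frac1{q_x}\Big).$$

The multinomial probit link is

$$q_x(\theta)=\Pr\{\theta_x+G_x=\max_y(\theta_y+G_y)\},$$

where $G$ is standard normal in $\mathbb R^m$ and one coordinate of $\theta$ is fixed at zero. Different choices of that coordinate are linearly equivalent.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and use two known inequalities.

- By Ehrhard (1983), $\theta\mapsto\Phi^{-1}(\Pr\{\theta+G\in\mathcal C\})$ is concave for every convex set $\mathcal C$ with nonempty interior.
- By Talagrand's $L^1$–$L^2$ inequality (see Chatterjee 2014, Theorem 5.1), there is an absolute constant $C$ such that every Lipschitz $F$ satisfies
$$\operatorname{Var}F(G)\le C\sum_y\frac{\|\partial_yF\|_{L^2}^2}{1+\log(\|\partial_yF\|_{L^2}/\|\partial_yF\|_{L^1})}.$$

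**Theorem 4 (Near-optimality of the probit link).** Every parametrization of the categorical family satisfies $\Delta(q)\ge\Delta_0(q)$ for all $q$. The probit link is a parametrization, and

$$\Delta_{\rm probit}(q)\le\Delta_0(q)+p\min\Big\{\frac{\log2}2,\ \frac C{\log(1/q_1)}\Big\}+o(p).$$

Here $C$ is absolute, and the $o(p)$ term is uniform in $q$ as $m\to\infty$. In particular,

$$\Gamma^\star=\frac p2\log\frac m{2\log m}+o(p).$$

*Proof.* **Step 1: the lower bound.** Given $H\in\mathcal H$, change coordinates linearly so that $H=I_p$. Let $S$ be the $p\times p$ matrix with columns $\sqrt{q_x}\nabla f_x$ for $x\ge2$, and let $b=(\sqrt{q_x})_{x\ge2}$. The score has mean zero, so $\nabla f_1=-Sb/q_1$. Therefore

$$I=S(I_p+bb^\top/q_1)S^\top,\qquad\det I=(\det S)^2/q_1.$$

Hadamard's inequality and (6) give $\det I\le e^{-2\Delta_0(q)}$.

**Step 2: probit is a parametrization.** Let $\mathcal C_x$ be the convex cone on which coordinate $x$ is largest. Then

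$$q_x(\theta)=e^{-\|\theta\|^2/2}\,\mathbb E\big[e^{\langle\theta,G\rangle}1_{\mathcal C_x}(G)\big].$$

The expectation is log-convex in $\theta$, so $\nabla^2f_x\preceq I_p$ and $D\le1$.

Put $\beta_x(t)=(\varphi/\Phi)(t-\theta_x)$ and $\Psi(t)=\prod_y\Phi(t-\theta_y)$, so that $q_x=\int\Psi\beta_x$. Differentiation and invariance under a common shift of $\theta$ give

$$-\frac{\partial q_x}{\partial\theta_y}=w_{xy}:=\int\Psi\beta_x\beta_y>0\quad(y\ne x),\qquad\frac{\partial q_x}{\partial\theta_x}=a_x:=\sum_{y\ne x}w_{xy}.$$

The Jacobian is thus a graph Laplacian, which is positive definite once one coordinate is fixed. The link is the gradient of the convex function $\mathbb E\max_y(\theta_y+G_y)\ge\max_y\theta_y$. Subtracting $\langle q,\theta\rangle$ from this function makes it coercive, for every positive probability vector $q$. Hence the link is a diffeomorphism onto the open simplex.

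**Step 3: reduction to the diagonal of the Jacobian.** Fix the first coordinate. Let $Q$ be indexed by $x,y\ge2$, with zero diagonal and off-diagonal entries $w_{xy}/a_x$. The Jacobian determinant of $(q_x)_{x\ge2}$ is $\det(I_p-Q)\prod_{x\ge2}a_x$. In the coordinates $(q_x)_{x\ge2}$, the Fisher determinant is $1/\prod_{x=1}^mq_x$. Thus

$$\Delta_{\rm probit}(q)-\Delta_0(q)\le-\log\det(I_p-Q)+\sum_{x\ge2}\log\frac{q_x\sqrt{2\log(1/q_x)}}{a_x}.\tag{8}$$

The function $\varphi/\Phi$ is decreasing. So $\theta_1\ge\dots\ge\theta_m$, and $w_{xy}$ is nonincreasing in $y\ne x$. It follows that $Q_{xy}\le1/(y-1)$ and $w_{x1}\ge a_x/p$. Hence $\operatorname{tr}Q^2\le(1+\log p)^2$, and every row of $Q$ sums to at most $1-1/p$.

The matrix $Q$ is similar to a symmetric matrix. Each eigenvalue $\tau$ is therefore real, with $|\tau|\le1-1/p$, and

$$-\log(1-\tau)-\tau\le\tau^2\sum_{j\ge2}\frac{|\tau|^{j-2}}j\le\tau^2(1+\log p).$$

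Since $\operatorname{tr}Q=0$, the first term in (8) is at most $(1+\log p)^3$.

**Step 4: the diagonal entries.** Fix $x\ge2$. Let $v(s)$ be the value of $\Phi^{-1}(q_x)$ when $\theta_x$ is replaced by $s$. Then $a_x=\varphi(\Phi^{-1}(q_x))\,v'(\theta_x)$.

The ratio $t\sqrt{2\log(1/t)}/\varphi(\Phi^{-1}(t))$ is continuous on $(0,\frac12]$ and tends to one at zero. Since $q_x\le1/x$, the logarithms of these ratios at $t=q_x$ sum to $o(p)$, uniformly in $q$. It remains to bound $v'(\theta_x)$ from below.

By Ehrhard's inequality, $v$ is concave. The union bound

$$1-\Phi(v(s))\le\sum_{y\ne x}\Phi\big(-(s-\theta_y)/\sqrt2\big)$$

gives $\liminf_{s\to\infty}v(s)/s\ge1/\sqrt2$. Hence $v'\ge1/\sqrt2$ everywhere, which yields the term $\frac p2\log2$.

For the other term, put $\epsilon=1/\log(1/q_1)$. By enlarging $C$, we may assume that $\epsilon$ is small. Let $M=\max_{y\ne x}(\theta_y+G_y)$. Its partial derivatives are indicators of events whose probabilities sum to one, and each probability is at most $q_y+q_x\le2q_1$. Talagrand's inequality gives $\operatorname{Var}M=O(\epsilon)$.

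Since $\Phi(v(s))=\mathbb E\,\Phi(s-M)$, a Taylor expansion gives

$$v(\mathbb EM)=O(\epsilon),\qquad v(\mathbb EM+1)=1+O(\epsilon).$$

As $q_x\le q_1$ is small, $\theta_x<\mathbb EM$. Concavity now gives $v'(\theta_x)\ge1-O(\epsilon)$, which completes the upper bound.

Finally, evaluate that bound at the uniform distribution. Together with Theorems 1 and 2, this determines $\Gamma^\star$. ∎

Comparison with Section 3.1 gives

$$\Delta_{\rm softmax}(q)-\Delta_0(q)=\tfrac12\sum_{x\ge2}\log\log(1/q_x)+O(\log m).$$

No replacement for softmax saves more than this. Probit saves this amount up to $o(p)$ whenever the largest probability tends to zero.

### 4.3 Markov Random Fields

We return to Section 3.2. Assume that each $e\in E$ has at most $k$ elements and that each site lies in at most $d$ members of $E$. The large Hessians found there came from strongly coupled distributions. Our parametrization crosses the weakly coupled region quickly and the rest of the family very slowly.

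We need a variance bound of a classical type (Dobrushin 1968; Föllmer 1982), and include its short proof.

**Lemma 3 (Variance under weak coupling).** If $\sum_{e\ni i}|\eta_e|\le\frac1{2k}$ for all $i$, then $\operatorname{Var}_\eta\langle z,T\rangle\le8kd\,\|z\|^2$ for all $z$.

*Proof.* For a function $F$, let $\delta_i(F)$ be the largest change in $F$ caused by flipping site $i$. Let $\mathbb E_i$ average over site $i$ given the other sites, and put $\mathcal P=\frac1m\sum_i\mathbb E_i$.

Flipping a site $j\ne i$ changes the conditional probability at $i$ by at most $C_{ij}=\sum_{e\ni i,j}|\eta_e|$. With zero diagonal, $C$ is symmetric and has row sums at most $\frac12$. We have $\delta_i(\mathbb E_iF)=0$ and $\delta_j(\mathbb E_iF)\le\delta_j(F)+C_{ij}\delta_i(F)$. Therefore

$$\|\delta(\mathcal PF)\|\le\big(1-\tfrac1{2m}\big)\|\delta(F)\|.$$

The distribution $P_\eta$ is stationary for $\mathcal P$, and one step alters at most one uniformly chosen site. The law of total variance gives

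$$\operatorname{Var}F\le\tfrac1m\|\delta(F)\|^2+\operatorname{Var}\mathcal PF.$$

Iterating, we obtain $\operatorname{Var}F\le2\|\delta(F)\|^2$. For $F=\langle z,T\rangle$ we have $\delta_i(F)^2\le4d\sum_{e\ni i}z_e^2$, and summing over $i$ proves the claim. ∎

**Theorem 5 (Optimal gap for Markov random fields).** We have

$$\frac p2\log\frac p{2m\log2}\ \le\ \Gamma^\star\ \le\ \frac p2\log(48k^2d).$$

*Proof.* The lower bound is Theorem 2 with $h=m\log2$. For the upper bound, we embed $\mathbb R^p$ in the weakly coupled region and then modify the embedding to cover the whole family.

**Step 1: the embedding.** Define

$$N_e(\theta)^2=1+\sum_{i\in e}\sum_{e'\ni i}\theta_{e'}^2,\qquad y_e(\theta)=\frac{\theta_e}{N_e(\theta)},\qquad a=\frac1{2k\sqrt d}.$$

Then $\sum_{e\ni i}y_e^2\le1$ for each $i$. Hence $\sum_{e\ni i}|y_e|\le\sqrt d$, and Lemma 3 applies to $\eta=ay(\theta)$.

The positive vector $w=(N_e^2)_e$ solves $w=\mathbf 1+M(y)w$, where $M(y)_{ee'}=|e\cap e'|\,y_{e'}^2$. Since $M(y)$ is nonnegative and $M(y)w<w$ entrywise, its spectral radius is below one. On the open set of $y$ with this property, the formula

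$$\theta_e=y_e\big[(I_p-M(y))^{-1}\mathbf 1\big]_e^{1/2}$$

defines a smooth left inverse. So $y$ is a smooth embedding. It fixes the origin and has derivative $I_p$ there.

**Step 2: the Hessian bound.** Let primes denote derivatives along a unit vector $z$, and put $\zeta_e^2=\sum_{i\in e}\sum_{e'\ni i}z_{e'}^2$. Direct differentiation gives $|(1/N_e)'|\le\zeta_e/N_e^2$ and $|(1/N_e)''|\le2\zeta_e^2/N_e^3$. As $N_e\ge1$,

$$|y_e'|\le|z_e|+|y_e|\zeta_e,\qquad|y_e''|\le2|z_e|\zeta_e+2|y_e|\zeta_e^2.$$

Exchange the order of summation and use $\sum_i\sum_{e'\ni i}z_{e'}^2\le k$. This gives

$$\sum_e\zeta_e^2\le kd,\qquad\sum_ey_e^2\zeta_e^2\le k,\qquad\sum_e|y_e|\zeta_e^2\le k\sqrt d.$$

Thus $\|y'\|\le2\sqrt k$ and $\sum_e|y_e''|\le4k\sqrt d$. The loss at $\eta=ay(\theta)$ therefore satisfies

$$f_x''=\operatorname{Var}_\eta\langle\eta',T\rangle+\langle\eta'',\mathbb E_\eta T-T(x)\rangle\le32k^2da^2+8k\sqrt d\,a=12.\tag{9}$$

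Its gradient is bounded by a constant $L$, because $y'$ and $T$ are bounded.

**Step 3: covering the whole family.** Fix $b>0$. The maps $y(t\theta)/t$, $0\le t\le1$, form a smooth isotopy of embeddings from the identity to $y$. By the isotopy extension theorem (Hirsch 1976, Chapter 8, Theorem 1.3), their restrictions to a closed ball extend to a compactly supported isotopy of $\mathbb R^p$. So there is a diffeomorphism $\tilde y$ of $\mathbb R^p$ that equals $y$ on the ball of radius $3b$ and equals the identity outside a compact set.

The losses at $\eta=a\tilde y(u)$ have bounded first and second derivatives in $u$, because they do in $\eta$. For $0<\delta<1$, define

$$u(\theta)=\frac{(1-\delta)\,\theta}{N(\theta)}+\delta\theta,\qquad N(\theta)=\sqrt{1+\|\theta\|^2/b^2}.$$

This map is the gradient of a smooth strongly convex function, hence a diffeomorphism. It has derivative $I_p$ at the origin. Along unit directions,

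$$\|u'\|\le\frac{1-\delta}N+\delta\le1,\qquad\|u''\|\le\frac4{bN^2}.$$

Our parametrization is $\eta=a\tilde y(u(\theta))$. We bound its Hessians in two regions.

- Where $\|u\|\le2b$, the chain rule and (9) give $f_x''\le12+4L/b$.
- Where $\|u\|>2b$, we have $\delta\|\theta\|>b$ and so $N>1/\delta$. Then $\|u'\|\le2\delta$ and $\|u''\|\le4\delta^2/b$. Since $\tilde y$ does not depend on $\delta$, a small enough $\delta$ gives $f_x''\le12$ throughout this region.

Hence $(12+4L/b)I_p\in\mathcal H$, while $I(0)=a^2I_p$. Therefore

$$\Delta(0)\le\frac p2\log\{4k^2d\,(12+4L/b)\}.$$

Let $b\to\infty$ and apply Theorem 1. ∎

For bounded $k$ and $d$, the theorem gives $\Gamma^\star=O(p)$. For dense interactions, it gives the following.

**Corollary 1 (All interactions up to order $k$).** Let $E$ consist of all nonempty sets of size at most $k$, where $2\le k\le m$. Then, with an absolute implied constant,

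$$\Gamma^\star=\frac p2\log\frac pm+O(p\log k).$$

For fixed $k$ and $m\to\infty$, the ratio of $\Gamma^\star$ to the smallest gap in natural coordinates tends to $1-1/k$.

*Proof.* By symmetry we can take $d\le kp/m$, so Theorem 5 gives the first claim. For fixed $k$ we have $\log p=k\log m+O(1)$. By Section 3.2, the smallest gap in natural coordinates is $\frac p2\log p+O(p)$. ∎

For a fully connected Ising model, reparametrization can therefore halve the gap and cannot do better.

### 4.4 Discussion

For categorical data, the barrier comes from the ellipsoidal form of $\omega$ in Definition 1. The argument of Miyaguchi and Yamanishi works for any even $\omega$, and for $c_g=0$ it gives

$$Z_n\le\frac{\int e^{-g}}{\int e^{-\omega(z)-\frac12z^\top H_gz}\,dz}.$$

For softmax with one logit fixed at zero, Hoeffding's lemma permits $\omega(z)=\frac n8(\max_xz_x-\min_xz_x)^2$. The set on which this range is at most $t$ has volume $mt^p$, so $\int e^{-\omega}=m\,(p/2)!\,(8/n)^{p/2}$. In these coordinates $\det I=m^{-m}$ at the uniform distribution. The corresponding local gap is

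$$\frac p2\log\frac{\pi e}2+O(\log p).$$

Thus changing the norm in the smoothness condition removes a $p\log p$ term that no change of coordinates can remove.

Our parametrizations minimize the approximation error only. They need not preserve convexity of the estimation problem. Also, the upper bound of Theorem 5 concerns penalties concentrated near the uniform distribution, whereas Theorems 3 and 4 cover every distribution.

## 5 Related Work

The closest earlier results fall into three groups. We know of no previous bound on the gap of uLNML that holds over all parametrizations.

### 5.1 Code Lengths from Smoothness

Miyaguchi and Yamanishi (2018) bound the gap by a log-ratio of smoothness and strong convexity determinants, plus terms involving $c$, $r$, $U$ and the boundary. Their later work (2019) gives refined smoothness-based bounds for $\ell_1$ penalties. Kakade and Ng (2004) and Wu et al. (2022) also derive regret bounds from uniform bounds on second derivatives. Dwivedi et al. (2023) study ridge LNML codes for linear and kernel models, where the Hessian is constant. All these results take the parametrization as given.

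Lemma 2 is a version of the expansion of Rissanen (1996) and Grünwald (2007). The quantity $W_K$ in its proof is a Gaussian Shtarkov integral of the kind studied by Mourtada (2023).

### 5.2 Quadratic Bounds and Choice of Coordinates

Uniform Hessian bounds are the basis of the algorithms of Böhning and Lindsay (1988). They are known for softmax and binary probit (Böhning 1992, 1999). Theorems 3 and 4 optimize the link itself for such bounds. Holland (1973) studies coordinates that make an asymptotic covariance constant. Our requirement is stronger, since one matrix must dominate the Hessian for every observation. As Theorem 3 shows, it creates a gap even in dimension one.

The convex potential and the invertibility of random utility links are standard (Hofbauer and Sandholm 2002). The Hessian of the Gaussian-smoothed maximum also appears in online learning (Abernethy et al. 2014). Theorem 4 adds a determinant estimate that is uniform over the simplex.

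### 5.3 Fisher Information and Entropy

Inequality (6) is the familiar self-bounding property of smooth nonnegative losses (see Srebro et al. 2010). Barnes et al. (2020) and Barnes and Özgür (2021) bound the trace of the Fisher information by a number of bits or by mutual information when the score is sub-Gaussian. The trace inequality in the proof of Theorem 2 is of this kind, and we do not claim it as new. Our contribution is to show that it constrains the fully optimized uLNML, and that parametrizations of the given families attain the resulting bound.

## 6 Concluding Remarks

We showed that the accuracy of uLNML on discrete i.i.d. data is limited by the number of parameters per unit of entropy. The limit $\frac p2\log\frac p{2h}$ holds in all coordinates. It is attained up to $o(p)$ for categorical distributions, and up to $O(p)$ for Markov random fields of bounded order whose sites have comparable degrees. Reparametrization therefore helps greatly for sparse graphs, by a constant factor for dense interactions of fixed order, and only in a lower-order term for categorical data.

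Our gap is a large-sample limit at fixed dimension. Continuous observations, fixed-design regression and families restricted to a small parameter region are not covered. It also remains open to find the best parametrization for graphs with very unequal degrees, and to decide whether a single categorical link can be within $o(p)$ of optimal on the entire simplex.
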